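# The Price of Clustering Rows and Columns Independently When Clusters Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive biclustering, each row and each column of a matrix belongs to up to $s$ of at most $K$ clusters, and the values of overlapping biclusters are added. For $s=1$, combining optimal one-way clusterings of the rows and of the columns is known to give a constant approximation ratio. We determine how far this guarantee extends. Under $L_1$-norm the worst-case ratio is $\Theta(\log K)$ for $s=2$, and lies between $\Omega(\sqrt{K/\log K})$ and $O(\sqrt K)$ for $s\ge3$. For $s\ge 2$, the $L_2$-norm is the only $L_p$-norm with $1\le p<\infty$ whose ratio stays bounded. The lower bounds hold for 0–1 valued matrices, even if the columns are clustered optimally given the rows.

## 1 Introduction

A biclustering approximates a matrix by giving one value to each pair of a row cluster and a column cluster. Although the objective couples the two clusterings, Puolamäki, Hanhijärvi and Garriga [1] showed that they can be computed separately at a small loss. Optimal one-way clusterings give a ratio of $1+\sqrt2$ under $L_1$-norm on 0–1 matrices, and a ratio of $2$ under squared $L_2$-norm on real matrices.

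That result concerns partitions. In many applications clusters overlap: a gene takes part in several processes, and a customer belongs to several market segments. A standard model for this is *additive biclustering* [4, 5]. The data is approximated by $FSG^T$, where the 0–1 matrices $F$ and $G$ record the memberships of rows and columns, and $S$ holds the values of the biclusters. For example,

$$
\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\0&2\end{pmatrix}
\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}
=\begin{pmatrix}1&1&0\\1&3&2\\0&2&2\end{pmatrix}
$$

has two nonzero biclusters that share the central entry. The model has a one-way counterpart [6], so the scheme of [1] applies to it unchanged. We ask whether the guarantee carries over.

The answer depends on the norm and on the *overlap* $s$, the largest number of clusters that a row or column may join. With at most $K$ clusters on each side, the worst-case ratios are as follows.

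| | $s=1$ | $s=2$ | fixed $s\ge3$ | unrestricted |
|---|---|---|---|---|
| $L_1$-norm | $O(1)$ [1, 2] | $\Theta(\log K)$ | $\Omega(\sqrt{K/\log K})$, $O(\sqrt K)$ | $\Theta(\sqrt K)$ |
| $L_2$-norm | $\le2$ [1, 2] | $\le 2$ | $\le2$ | $\le2$ |

Under $L_1$-norm, a second membership destroys the constant ratio, and a third is nearly as harmful as arbitrarily many. We also show that $L_2$ is the only exception: for every other finite $p\ge1$, the ratio is unbounded already at $s=2$.

A different one-way objective cannot repair this. The lower bounds apply to every method that clusters the rows without knowing the number of column clusters, provided it returns cost zero whenever the optimum is zero.

### 1.1 Related work

For partitions, Anagnostopoulos, Dasgupta and Kumar [2] proved a factor $3$ in every $L_p$-norm, which is $3^p$ for the costs used here. Jegelka, Sra and Banerjee [3] extended such guarantees to tensors and other divergences. Additive models are usually fitted by least squares heuristics [4, 5, 6]. We know of no earlier analysis of the scheme for them, although the bound for $L_2$ is just the usual orthogonal projection argument [2, 3].

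Our proofs borrow several ideas.

- Kalachev and Panteleev [7] used the identity matrix to show that the tensor product of a code with its dual is not robustly testable. Our examples for $p<2$ use this device over the reals.
- The logarithm for $s=2$ is that of oblivious routing, where tree embeddings give the upper bound [8] and grids give the lower bound [9, 10]. The associated projections onto cycle spaces are studied in [11].
- Hadamard matrices have been used to build badly complemented subspaces since Sobczyk [12].
- The averaging in Section 3.3 is a discrete form of Lindenstrauss's linearization argument [13].

What we add is the realization of these obstructions as forced outcomes of one-way clustering, on 0–1 data and with two or three memberships, together with the corresponding guarantees.

## 2 Definitions

Fix $1\le p<\infty$, and let $\|\cdot\|_p$ be the entrywise $L_p$-norm. An instance consists of a real $N\times M$ matrix $X$ and integers $K_r$, $K_c$ and $s$.

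A *membership matrix* is a 0–1 matrix with at least one and at most $s$ ones in each row. A row clustering is an $N\times K_r$ membership matrix $F$, and a column clustering is an $M\times K_c$ membership matrix $G$. Clusters may be empty. The one-way costs and the biclustering cost are

$$
L_R(F)=\min_Y\|X-FY\|_p^p,\qquad L_C(G)=\min_Y\|X-YG^T\|_p^p,
$$

$$
L(F,G)=\min_S\|X-FSG^T\|_p^p,
$$

where $Y$ and $S$ are real. The optimal cost is $L^*=\min_{F,G}L(F,G)$. For $s=1$ and $p\in\{1,2\}$, these are the costs of [1]. The scheme is the following.

> **Input:** $X$, $K_r$, $K_c$, $s$.
>
> Choose $F$ minimizing $L_R$. Choose $G$ minimizing $L_C$.
>
> **Output:** the biclustering $(F,G)$.

Let $\alpha_{s,p}(K)$ be the least $\alpha$ such that every output satisfies $L(F,G)\le\alpha L^*$ on every instance with $K_r,K_c\le K$. Any fit $FSG^T$ is admissible in both one-way problems. Hence, as in [1], the output satisfies

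$$
\max\bigl(L_R(F),L_C(G)\bigr)\le L^*. \tag{1}
$$

We write $\operatorname{span}F$ for the column space of $F$. For subspaces $U$ and $W$, let $U\otimes W$ be the set of matrices with all columns in $U$ and all rows in $W$. The matrices $FSG^T$ are exactly the elements of $\operatorname{span}F\otimes\operatorname{span}G$.

## 3 Approximation ratio

**Theorem 1.** *Let $1\le p<\infty$. In (a) and (b), let $K$ be sufficiently large.*

*(a) $\alpha_{2,1}(K)=\Theta(\log K)$.*

*(b) If $p\ne2$, there is $c_p>0$ such that for all $3\le s\le K$,*
$$
c_p\left(\frac{K\log s}{\log K}\right)^{|1-p/2|}\le\alpha_{s,p}(K)\le 3^pK^{|1-p/2|}.
$$

*(c) For fixed $s$, the ratio $\alpha_{s,p}(K)$ is bounded in $K$ if and only if $s=1$ or $p=2$. Moreover, $\alpha_{s,2}(K)\le2$.*

*All lower bounds are attained on 0–1 matrices that have a row clustering of one-way cost zero. They hold for every such row clustering, combined with any column clustering.*

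The last assertion justifies the claim about other methods in the introduction. On these matrices $L^*=0$ when $K_c=M$. A method that chooses $F$ without knowing $K_c$, and is exact whenever $L^*=0$, must therefore choose $F$ with $L_R(F)=0$. So must any one-way algorithm with a multiplicative guarantee.

The proof rests on two lemmas. The first gives upper bounds.

**Lemma 2.** *Let $(F,G)$ be an output of the scheme. If $\operatorname{span}F$ is the range of a linear projection $P$ of $L_p$ operator norm at most $\lambda$, then $L(F,G)\le(1+2\lambda)^pL^*$. If $p=2$, then $L(F,G)\le2L^*$.*

*Proof.* Let $A$ and $B$ be the fits attaining $L_R(F)$ and $L_C(G)$. Then $PB\in\operatorname{span}F\otimes\operatorname{span}G$ and
$$X-PB=(X-A)+P(A-B).$$
By (1), $\|X-A\|_p\le (L^*)^{1/p}$ and $\|A-B\|_p\le2(L^*)^{1/p}$. This gives the first claim.

For $p=2$, let $P$ and $Q$ be the orthogonal projections onto the two spans. Then
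$$\|X-PXQ\|_2^2=\|X-PX\|_2^2+\|P(X-XQ)\|_2^2\le L_R(F)+L_C(G)\le 2L^*.\qquad\square$$

The second lemma gives lower bounds. Call a subspace *$(s,k)$-definable* if it has the form
$$\{F_0z: F_1z=0\},$$
where $z$ has at most $k$ coordinates, and $F_0,F_1$ have entries in $\{0,\pm1\}$ with between $1$ and $s$ nonzero entries per row. The system $F_1z=0$ may be empty. Repeating coordinates of a subspace preserves this property.

An *$(s,k)$-gadget* consists of:

- two $(s,k)$-definable subspaces $U$ and $W$;
- a 0–1 matrix $A\notin U\otimes W$ whose columns lie in $U$;
- a real matrix $B$ of the same size, with at most $k$ distinct rows, all lying in $W$.

Its *gap* is
$$
\rho=\frac{\min_{Z\in U\otimes W}\|A-Z\|_p^p}{\|A-B\|_p^p}.
$$

**Lemma 3.** *Let $s\ge2$, and suppose there is an $(s,k)$-gadget of gap $\rho$. Then there is a 0–1 instance with $K_r,K_c\le6k$ and $\min_FL_R(F)=0$ such that*
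$$L(F,G)>\tfrac12\rho L^*$$
*for every $F$ with $L_R(F)=0$ and every $G$.*

*Proof.* Put $\Delta=\|A-B\|_p^p$. We choose three multiplicities $t$, $q$ and $h$, in this order.

*Removing signs.* Replace each variable $z_u$ by two variables $z_u^+$ and $z_u^-$, standing for $z_u$ and $-z_u$, and add the equation $z_u^++z_u^-=0$. Now $F_0$ and $F_1$ are membership matrices. Stack them into $\hat F$, so that
$$U=\{u:(u,0)\in\operatorname{span}\hat F\}.$$
Delete columns of $\hat F$ until they are independent, keeping the span. No row becomes zero, and $k_r\le2k$ columns remain. In the same way, obtain from $W$ a membership matrix $\hat G$ with blocks $G_0,G_1$ and $k_c\le2k$ independent columns.

*Enforcing the equations.* Repeat each row of $F_1$ and of $G_1$ a total of $t$ times in $\hat F$ and $\hat G$. Pad $A$ and $B$ with matching zero rows and columns to obtain $\hat A$ and $\hat B$. The columns of $\hat A$ lie in $\operatorname{span}\hat F$, and the rows of $\hat B$ lie in $\operatorname{span}\hat G$. Let $S_t$ attain
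$$\varphi_t=\min_S\|\hat A-\hat FS\hat G^T\|_p^p\le\|A\|_p^p .$$
The matrices $S_t$ are bounded, because $S\mapsto\hat FS\hat G^T$ is injective already for $t=1$. Also, $\|F_1S_tG_0^T\|_p^p$ and $\|F_0S_tG_1^T\|_p^p$ are at most $\|A\|_p^p/t$. Every limit point $S$ therefore satisfies $F_0SG_0^T\in U\otimes W$, and so $\liminf\varphi_t\ge\rho\Delta$. Fix $t$ with $\varphi_t>\frac34\rho\Delta$.

*The instance.* Repeat all rows of $\hat F$ and $\hat G$, and all rows and columns of $\hat A$ and $\hat B$, $q$ times, keeping the same names. Define

$$
X=\begin{pmatrix}
\hat A&\hat F&0&0\\
0&0&I_k&0\\
\hat G^T&0&0&0\\
0&\mathbf 1^T&\mathbf 1^T&1
\end{pmatrix},
$$

where every row of the last two block rows is repeated $h$ times. Set
$$K_c=k_c+1,\qquad K_r=k_r+k+K_c\le6k.$$

Consider the block diagonal membership matrices
$$F^\circ=\operatorname{diag}(\hat F,I_k,I_{K_c}),\qquad G^\circ=\operatorname{diag}(\hat G,\mathbf 1),$$
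where the rows of $I_{K_c}$ are repeated $h$ times. Both have independent columns. The last two block rows of $X$ consist of $h$ copies of $(G^\circ)^T$.

*The row clustering is forced.* All columns of $X$ lie in $\operatorname{span}F^\circ$. Conversely, the last column of $X$ is the last column of $F^\circ$. Subtracting it from the second and third block columns gives the first $k_r+k$ columns of $F^\circ$. The first block column then generates the remaining ones, since $\hat G$ has rank $k_c$.

Thus $\operatorname{span}X=\operatorname{span}F^\circ$, and this space has dimension $K_r$. It follows that $L_R(F)=0$ if and only if $\operatorname{span}F=\operatorname{span}F^\circ$.

*Every column clustering is then expensive.* Let $L_R(F)=0$. If $\operatorname{span}G=\operatorname{span}G^\circ$, the upper left block of any fit has the form $\hat FS\hat G^T$. Hence $L(F,G)\ge q^2\varphi_t$.

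Otherwise, some column of $G^\circ$ lies outside $\operatorname{span}G$. That vector occurs $h$ times as a row of $X$, so $L(F,G)\ge h\eta$ for some $\eta>0$. There are finitely many $G$, and their set does not depend on $h$. We can thus take $\eta$ independent of $G$ and $h$. For $h$ large enough in terms of $q$,
$$L(F,G)\ge q^2\varphi_t>\tfrac34\rho q^2\Delta\quad\text{for all }G. \tag{2}$$

*A cheap biclustering.* Fit the first block row by $(\hat B,0,0,0)$, the second by zero, and the last two exactly. This fit has at most $k+1+K_c\le K_r$ distinct rows, all in $\operatorname{span}G^\circ$. It is therefore realized by a partition of the rows together with $G^\circ$. Hence
$$L^*\le q^2\Delta+\|\hat F\|_p^p+k=q^2\Delta+O(q),$$
independently of $h$. Choose $q$ so that the right side is at most $\frac32q^2\Delta$, and compare with (2). $\square$

Parts (a), (b) and (c) of Theorem 1 are proved in Sections 3.1, 3.2 and 3.3. All lower bounds go through Lemma 3, which also gives the last assertion of the theorem.

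### 3.1 $L_1$-norm and overlap two

**Upper bound.** We use the theorem of Fakcharoenphol, Rao and Talwar [14], with Steiner vertices removed by [15]. For every metric $\delta$ on $n\ge2$ points, there is a random tree $\tau$ on exactly these points such that
$$\mathbb E\,\delta_\tau(u,v)\le C\log n\cdot\delta(u,v)\quad\text{for all }u,v. \tag{3}$$
Here $C$ is an absolute constant, and $\delta_\tau(u,v)$ is the sum of $\delta$ over the edges of the path from $u$ to $v$. The same holds for pseudometrics, by joining coincident points with edges of length zero.

Let $(F,G)$ be an output of the scheme. Put $W=\operatorname{span}G$ and $|v|_W=\min_{w\in W}\|v-w\|_1$. Let $Y$ attain $L_R(F)$, and denote its rows by $y_1,\dots,y_{K_r}$. We will move these cluster centres into $W$ without changing $FY$ much.

Set $y_{-u}=-y_u$. Apply (3) to $\delta(u,v)=|y_u-y_v|_W$ on $\{\pm1,\dots,\pm K_r\}$. Working outward from a root of $\tau$, choose $b_u\in y_u+W$ so that $\|b_u-b_v\|_1=\delta(u,v)$ on every tree edge. Then $\|b_u-b_v\|_1\le\delta_\tau(u,v)$ for all pairs. The new centres
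$$y'_u=y_u-\tfrac12(b_u-b_{-u})$$
lie in $W$. If $Y'$ has these rows, then $FY'$ is an admissible fit for $(F,G)$.

Consider row $i$ of $FY-FY'$.

- If row $i$ belongs to two clusters $u$ and $v$, it equals $\frac12(b_u-b_{-v})+\frac12(b_v-b_{-u})$, and $\delta(u,-v)=\delta(v,-u)=|(FY)_i|_W$.
- If row $i$ belongs only to $u$, it equals $\frac12(b_u-b_{-u})$, and $\frac12\delta(u,-u)=|(FY)_i|_W$.

Summing over the rows gives
$$
\mathbb E\|FY-FY'\|_1\le C\log(2K_r)\sum_i|(FY)_i|_W\le C\log(2K_r)\bigl(L_R(F)+L_C(G)\bigr).
$$
By (1), $L(F,G)\le\bigl(1+2C\log(2K_r)\bigr)L^*$.

**Lower bound.** Take the grid graph on $\{0,\dots,n\}^2$, with $n=2^d$ and $d\ge2$. Its edge set $E$ has $2n(n+1)\le4n^2$ elements. Order the vertices along a Hamiltonian path, and orient every edge toward its later endpoint.

Let $U\subset\mathbb R^E$ be the space of gradients $e\mapsto z(\operatorname{head}e)-z(\operatorname{tail}e)$. Let $W=U^\perp$ be the space of circulations. Since the grid is planar, $W$ is spanned by the face boundaries. It thus consists of the vectors $e\mapsto y(\operatorname{left}e)-y(\operatorname{right}e)$, where $y$ is a function on the faces. Both spaces are $(2,|E|)$-definable.

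Define an $E\times E$ matrix $A$ as follows. For an edge $j$ of the Hamiltonian path, column $j$ is the gradient of the indicator of the vertices after $j$. All other columns are zero. By the choice of orientation, $A$ is a 0–1 matrix. Telescoping along the path gives $Au=u$ for $u\in U$. Hence the rows of $B=A-I$ lie in $W$, and $\|A-B\|_1=|E|$.

Let $Z\in U\otimes W$ and $P=A-Z$. We claim that
$$\|P\|_1\ge(d-1)n^2/32. \tag{4}$$

The rows of $P-I$ are circulations, so row $P_e$ is a unit flow from the tail of $e$ to its head. The columns of $P$ are gradients, so the signed sum of the rows along a path depends only on the endpoints of the path.

Identify edges with their midpoints, and measure distances in the plane by the $L_1$-norm. For $r\in\{2,4,\dots,n/2\}$, put
$$m_r(e)=\sum_{j:\ r/4\le\|e-j\|_1<4r}|P_{ej}|.$$

Consider an $r\times r$ square of the grid, with lower left corner $x$ and upper right corner $x'$. Its boundary consists of two paths from $x$ to $x'$: the lower path $\pi_1$ and the upper path $\pi_2$. The signed sums of the rows of $P$ along them equal the same unit flow $f$.

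For each of the $r$ integers $\ell$ with $r/2\le\ell<3r/2$, the edges at distance $\ell+\frac12$ from $x$ form a cut separating $x$ from $x'$. These cuts are disjoint. Their union $D$ therefore satisfies $\sum_{j\in D}|f_j|\ge r$.

Each $j\in D$ is at distance less than $4r$ from every boundary edge of the square. It is also at distance at least $r/4$ from all of $\pi_1$ or from all of $\pi_2$. Indeed, suppose $e_1\in\pi_1$ and $e_2\in\pi_2$ were both closer. Their distances from $x$ would lie in $(r/4,7r/4)$. With $x$ as the origin, the first coordinate minus the second would then exceed $r/4$ at $e_1$ and be below $-r/4$ at $e_2$. This gives $\|e_1-e_2\|_1>r/2$, contradicting the triangle inequality.

Expanding each $f_j$ along a path that is far from $j$, we get
$$r\le\sum_{e\in\pi_1\cup\pi_2}m_r(e).$$
There are at least $n^2/4$ such squares, and an edge lies on the boundary of at most $2r$ of them. Hence $\sum_{e\in E}m_r(e)\ge n^2/8$. There are $d-1$ values of $r$, and each pair $(e,j)$ is counted for at most four of them. This proves (4).

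We have a $(2,4n^2)$-gadget of gap at least $(d-1)/128$. Lemma 3 gives $\alpha_{2,1}(24\cdot4^d)\ge(d-1)/256$. Since $\alpha_{2,1}$ is nondecreasing, part (a) follows.

### 3.2 $L_p$-norm and overlap at least three

**Upper bound.** Every $k$-dimensional subspace of an $L_p$ space is the range of a projection of norm at most $k^{|1/p-1/2|}$. This is due to Kadec and Snobar [16] for $p=1$ and to Lewis [17] for $p>1$. Lemma 2 gives $\alpha_{s,p}(K)\le3^pK^{|1-p/2|}$.

**Lower bound.** Let $d\ge2$, $n=2^d-1$ and $\nu=2^{d-1}$. Let $T$ be the symmetric 0–1 matrix with entries $T_{ab}=a\cdot b\bmod2$, indexed by the nonzero vectors of $\{0,1\}^d$. Each row has $\nu$ ones, and two distinct rows share $\nu/2$ of them. The $\pm1$ matrix $H=2T-\mathbf 1\mathbf 1^T$ therefore satisfies $TH=\nu I$.

Take
$$
U=\{(z,Tz):z\in\mathbb R^n\},\qquad W=\{(Ty,y):y\in\mathbb R^n\},\qquad A=\begin{pmatrix}I&0\\T&0\end{pmatrix}.
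$$
Repeat each of the first $n$ coordinates of $U$, and each of the last $n$ coordinates of $W$, $\mu=\lceil\nu^{p/2}\rceil$ times. Rows and columns of matrices are repeated accordingly, though we display them without repetitions. Every $Z\in U\otimes W$ has the form $\left(\begin{smallmatrix}ST&S\\TST&TS\end{smallmatrix}\right)$, and

$$
\|A-Z\|_p^p=\mu\|I-ST\|_p^p+\mu^2\|S\|_p^p+\|T-TST\|_p^p+\mu\|TS\|_p^p. \tag{5}
$$

*Case $p<2$.* Let $B=\left(\begin{smallmatrix}0&0\\T&I\end{smallmatrix}\right)$. Its rows lie in $W$, and $\|A-B\|_p^p=2\mu n$. Since $THT=\nu T$, the entrywise inner product satisfies
$$\langle H,T-TST\rangle+\langle T,\nu S\rangle=\langle H,T\rangle=n\nu.$$
So the $2n^2$ entries of $T-TST$ and $\nu S$ have mean absolute value at least $1/4$. By convexity and $\mu^2\ge\nu^p$, the two middle terms of (5) sum to at least $2n^24^{-p}$. Hence
$$\rho\ge4^{-p}n/\mu\ge\tfrac12\,4^{-p}\nu^{1-p/2}.$$

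*Case $p>2$.* Let $B=\left(\begin{smallmatrix}I&H/\nu\\0&0\end{smallmatrix}\right)$. Its rows lie in $W$, and
$$\|A-B\|_p^p\le\mu^2n^2\nu^{-p}+n^2\le5n^2.$$
The $2n$ diagonal entries of $I-ST$ and $TS$ sum to $n$. By convexity, the two outer terms of (5) sum to at least $2n\mu2^{-p}$. Hence
$$\rho\ge\tfrac15\,2^{-p}\nu^{p/2-1}.$$

In both cases $B$ has at most $n+1$ distinct rows. It remains to define $U$ and $W$ by short equations, which we do with the fast Walsh transform.

Let $\mathcal H=((-1)^{a\cdot b})$ be the Walsh matrix of order $2^d$. Extending $z$ by $z_0=0$, we have
$$2(Tz)_a=(\mathcal Hz)_0-(\mathcal Hz)_a.$$
Put $\beta=\lfloor\log_2(s-1)\rfloor\ge1$. Transforming $\beta$ index bits at a time writes $\mathcal H$ as a product of $\lceil d/\beta\rceil$ matrices with entries in $\{0,\pm1\}$ and at most $s-1$ nonzero entries per row. Introduce a variable for each coordinate at each stage. Each new variable is defined by an equation in at most $s$ variables. Finally, the equations
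$$v_a=(\mathcal Hz)_0-(\mathcal Hz)_a,\qquad x_a+x'_a=v_a,\qquad x_a=x'_a$$
force $x=Tz$. Thus $U$ and $W$ are $(s,k)$-definable with $k=2^d(\lceil d/\beta\rceil+4)$.

For $3\le s\le K$ and $2^d\le K$, we have $k=O(2^d\log K/\log s)$. We can therefore choose $d$ with $6k\le K$ and $\nu=\Omega(K\log s/\log K)$. Lemma 3 now proves part (b).

### 3.3 $L_p$-norm and overlap two

For $s=1$, averaging within the row clusters is a projection of norm one, so Lemma 2 recovers the bound $3^p$ of [2]. Lemma 2 also covers $p=2$. In view of (a) and (b), only the case $s=2$, $p>1$, $p\ne2$ of part (c) remains. We simulate the gadget of Section 3.2 with overlap two, at the price of many more clusters.

Fix that gadget, including its repetitions. We can write $U=\{(f_i\cdot z)_i:z\in\mathbb R^n\}$ with nonzero $f_i\in\{0,1\}^n$. Number the coordinates so that $f_1,\dots,f_n$ are the unit vectors. Then $U$ is defined by the equations
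$$u_i=u_{i_1}+\dots+u_{i_r},\quad\text{where }\{i_1,\dots,i_r\}\text{ is the support of }f_i. \tag{6}$$

Let $\Lambda=\{1,\dots,m\}^n$. Let $U'$ consist of the vectors
$$u(x,i)=\zeta(x+f_i)-\zeta(x),\qquad x\in\Lambda,$$
where $\zeta$ ranges over the real functions on $\{1,\dots,m+1\}^n$. The space $W$ has the same form as $U$, and we define $W'$ in the same way. Both new spaces are $(2,(m+1)^n)$-definable.

Obtain $A'$ and $B'$ by repeating all rows and columns of $A$ and $B$ exactly $|\Lambda|$ times. Taking $\zeta$ linear shows that the columns of $A'$ lie in $U'$ and the rows of $B'$ lie in $W'$. Also, $\|A'-B'\|_p^p=|\Lambda|^2\|A-B\|_p^p$.

Let $Z'\in U'\otimes W'$ be nearest to $A'$. Let $Z_{ij}$ be the average of $Z'_{(x,i),(y,j)}$ over $x,y\in\Lambda$. By convexity,
$$\|A-Z\|_p^p\le|\Lambda|^{-2}\|A'-Z'\|_p^p\le\|A\|_p^p. \tag{7}$$
In particular, $Z$ and $|\Lambda|^{-2}\|Z'\|_p^p$ stay bounded as $m\to\infty$.

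For $u\in U'$ and $x\in\{1,\dots,m-1\}^n$, telescoping gives
$$u(x,i)=\sum_{\ell=1}^ru(x+f_{i_1}+\dots+f_{i_{\ell-1}},\,i_\ell).$$
Apply this to column $(y,j)$ of $Z'$, sum over these $x$ and all $y\in\Lambda$, and divide by $|\Lambda|^2$. The resulting $r+1$ sums are the averages $Z_{ij},Z_{i_1j},\dots,Z_{i_rj}$, each with a fraction at most $n/m$ of its terms omitted. By Hölder's inequality, the omitted terms contribute $O(m^{1/p-1})$. This tends to zero because $p>1$.

The columns of every limit point of $Z$ therefore satisfy (6). The same argument applies to the rows, so every limit point lies in $U\otimes W$. By (7), the gaps of the new gadgets have lower limit at least $\rho$. Section 3.2 makes $\rho$ arbitrarily large, so Lemma 3 shows that $\alpha_{2,p}$ is unbounded. This completes the proof of Theorem 1.

## 4 Conclusions

In the additive model, independent clustering of rows and columns keeps a constant ratio exactly when the clusters are disjoint or the $L_p$ loss is quadratic. Under $L_1$-norm, the ratio is logarithmic in $K$ at overlap two and close to $\sqrt K$ from overlap three on. The scheme of [1] is nevertheless essentially the best method that clusters the rows without knowing $K_c$. Under $L_1$-norm, it is optimal among them up to a constant for $s=2$, and up to $O(\sqrt{\log K})$ for $s\ge3$.

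Our bounds are in terms of the number of clusters. We have not tried to keep the matrices small, and we make no claim of computational hardness. The gap of $\sqrt{\log K}$ for fixed $s\ge3$ remains open, as does the growth rate for $s=2$ when $p\notin\{1,2\}$.
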